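\documentclass[10pt,journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\begin{document}

\title{Collaborative Kernel Regression:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the collaborative training algorithm of Predd, Kulkarni and Poor converges to the solution of their relaxed kernel least-squares problem. The coupling constraints are rewritten so that their residuals at the end of a cycle are label changes made during that cycle. The error is then a fixed linear function of those changes, which are square-summable. The same two relations give a linear rate for every kernel. An explicit rate is derived for nonsingular local kernel matrices, and the centralized estimator is recovered for connected ensembles.
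\end{abstract}

\section{Introduction}
In this paper, we revisit the convergence of \emph{collaborative training}, a method for distributed kernel regression due to Predd, Kulkarni and Poor \cite{PKP06}. Several agents, such as sensors or owners of databases, hold overlapping parts of a training set. They take turns fitting a kernel estimate to the examples they hold and replacing the labels of those examples by the fitted values. The main theorem of \cite{PKP06}, Theorem 3 there, says that the estimates converge to the solution of a relaxed form of the centralized problem. Its proof identifies the updates as orthogonal projections and then invokes the theorem of von Neumann \cite{vN50} and Halperin \cite{Hal62}, which does the analytic work. How much of that work does this algorithm need?

Very little, because \emph{an overwritten label is not forgotten}. Until its next turn, the agent that wrote the label still predicts that value. At the end of a cycle, the disagreement between two successive holders of an example is therefore exactly the change that the second holder made to its label. We show that this observation, the Pythagorean theorem and the continuity of a linear map on a finite-dimensional space prove the theorem in full, for every kernel and every pattern of sharing.

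\subsection{Related Work}
The algorithm, the relaxed problem and the weighted product space used below come from \cite{PKP06} and its precursor \cite{PKP05}. Both papers cite the general theory of projections for convergence. The fair comparison is thus with the short proofs available in that theory, of which we know three kinds. To describe them, let $Q$ be the product of the projections in one cycle and let $C$ be the feasible subspace.

Reference \cite{NS06} proves Halperin's theorem through a lemma of Kakutani (see also \cite{Gin18}). One shows that $Q^t(I-Q)\to0$ pointwise, identifies $C$ as the fixed space of the adjoint $Q^*$, and finishes by a density argument. A second route, used for the Kaczmarz method in \cite{Tan71} and \cite[Lemma 1]{YD26}, restricts $Q$ to the finite-dimensional invariant subspace $C^\perp$. One shows that $Q$ strictly shortens each nonzero vector there, by induction along the cycle or by inverting a triangular matrix, and obtains a contraction by compactness. The third route \cite{BB96} uses the triangle inequality along a cycle to bound the distance from one iterate to every constraint set, and then applies an error bound of the kind introduced in \cite{Hof52}.

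All three must deal with the fact that different constraints are examined at different iterates. Our simplification is a choice of equations for $C$ under which this step needs no induction, matrix inversion or triangle inequality. The operator $Q$ never appears, and neither does an adjoint, a density argument or the Representer Theorem. The other two ingredients are classical: the Pythagorean telescoping is common to all three routes, and the linear map $B$ below is the error bound of the third in its most elementary form.

Closest in spirit are \cite[Lemmas 1 and 2]{Rie22}, where the corrections made in a Kaczmarz cycle are treated as a residual, and \cite{YD26}, where a triangular matrix of row correlations converts those corrections into the residual at the end of the cycle. Here no conversion is needed. We have not seen this property of collaborative training used before.

\subsection{Organization}
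Section II fixes notation. Section III recalls the model and the algorithm, proves convergence (Theorem \ref{main}), and then derives rates and the two further theorems of \cite{PKP06}. Section IV comments on the scope of the argument.

\section{Preliminaries}
Only textbook facts about Hilbert spaces are required. For background on kernels, see \cite{SS02}.

\subsection{Regularized Kernel Methods}
Let $K$ be a positive semi-definite kernel on an arbitrary set $\mathcal{X}$. Its reproducing kernel Hilbert space $\HK$ has an inner product $\langle\cdot,\cdot\rangle_K$ with $f(x)=\langle f,K(\cdot,x)\rangle_K$, so evaluation at a point is continuous. Given examples $(x_j,y_j)\in\mathcal{X}\times\R$, $j=1,\ldots,n$, and $\lambda>0$, the centralized estimate $f_\lambda$ solves
\begin{equation}\label{central}
\min_{f\in\HK}\ \sum_{j=1}^n (f(x_j)-y_j)^2+\lambda\|f\|_K^2 .
\end{equation}
This objective and the local ones below are continuous and strongly convex, so each has exactly one minimizer.

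\subsection{Orthogonal Projections}
If $C$ is a closed subspace of a Hilbert space, every vector $u$ has a unique nearest point $Pu$ in $C$. The map $P$ is linear, fixes $C$ and vanishes on $C^\perp$, and $\|u\|^2=\|Pu\|^2+\|u-Pu\|^2$.

\section{Distributed Kernel Regression}
\subsection{The Model}
There are $m$ agents. Agent $i$ has a parameter $\lambda_i>0$ and \emph{holds} the examples indexed by a set $\bar S_i\subseteq\{1,\ldots,n\}$. The \emph{ensemble} $\{\bar S_i\}_{i=1}^m$ is arbitrary. The relaxed problem of \cite{PKP06} is
\begin{align}
\min\quad & \|\bz-\by\|_2^2+\sum_{i=1}^m\lambda_i\|f_i\|_K^2 \label{relaxed}\\
\text{s.t.}\quad & z_j=f_i(x_j),\qquad j\in\bar S_i,\ \ i=1,\ldots,m. \label{coupling}
\end{align}
Call $u=(\bz,f_1,\ldots,f_m)\in\R^n\times\HK^m$ a \emph{state}, and give the states the Hilbert norm
\[
\|u\|^2=\|\bz\|_2^2+\sum_{i=1}^m\lambda_i\|f_i\|_K^2 .
\]
The states satisfying (\ref{coupling}) form a closed subspace $C$; let $P$ be the projection onto it. With $u_0=(\by,0,\ldots,0)$, the objective (\ref{relaxed}) is $\|u-u_0\|^2$, so the unique solution is
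\[
u^\star=(\bz^\star,f_{\lambda_1},\ldots,f_{\lambda_m})=Pu_0 .
\]

\subsection{The Collaborative Training Algorithm}
The algorithm starts from $u_0$, that is, from $\bz=\by$ and $f_{i,0}=0$. (The latter choice is implicit in \cite{PKP06} and explicit in \cite{PKP05}.) In cycle $t=1,2,\ldots$, the agents act in the order $1,\ldots,m$. Using the current labels, agent $i$ computes
\begin{equation}\label{update}
f_{i,t}=\arg\min_{f\in\HK}\sum_{j\in\bar S_i}(f(x_j)-z_j)^2+\lambda_i\|f-f_{i,t-1}\|_K^2
\end{equation}
and then writes $z_j\leftarrow f_{i,t}(x_j)$ for every $j\in\bar S_i$. Let $u_t$ be the state at the end of cycle $t$.

\subsection{Convergence}
We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 3]{PKP06}}]\label{main}
For every agent $i$,
\[
\lim_{T\to\infty}f_{i,T}=f_{\lambda_i}
\]
in the norm of $\HK$, and hence pointwise.
\end{thm}

\begin{IEEEproof}
Suppose that a turn of agent $i$ takes the state $u$ to $u'$. The derivative of the objective in (\ref{update}) vanishes at its minimizer, so for every $g\in\HK$,
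\begin{equation}\label{normal}
\sum_{j\in\bar S_i}(z_j'-z_j)\,g(x_j)+\lambda_i\langle f_i'-f_i,g\rangle_K=0 .
\end{equation}
The left side equals $\langle u'-u,v\rangle$ for any state $v$ that has $g$ as its $i$th function and meets agent $i$'s constraints in (\ref{coupling}). Thus $u'-u$ is orthogonal both to $C$ and to $u'$, which gives $Pu'=Pu$ and
\begin{equation}\label{energy}
\|\bz'-\bz\|_2^2\le\|u'-u\|^2=\|u\|^2-\|u'\|^2 .
\end{equation}

If $i_1<\cdots<i_p$ are the holders of example $j$, define the \emph{record} of $j$ in a state $u$ to be the list
\[
f_{i_1}(x_j),\ \ldots,\ f_{i_p}(x_j),\ z_j .
\]
Let $Du$ be the vector of differences between consecutive entries, collected over all $n$ records. The map $D$ is linear, and $\ker D=C$, since (\ref{coupling}) says that every record is constant. For $t\ge1$, the record of a held example in $u_t$ consists of the values written to its label in cycle $t$, in order, with the last one repeated. So each nonzero entry of $Du_t$ is the change made by a different write in that cycle. Summing (\ref{energy}) over the cycle gives
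\begin{equation}\label{key}
\|Du_t\|_2^2\le\|u_{t-1}\|^2-\|u_t\|^2 .
\end{equation}
The right side telescopes, so $Du_t\to0$.

Finally, $I-P$ vanishes on $\ker D$. Hence $B(Du)=u-Pu$ defines a linear map $B$ on the range of $D$, and $B$ is continuous because that range is finite-dimensional. Since $Pu_t=Pu_0=u^\star$,
\begin{equation}\label{error}
u_t-u^\star=B(Du_t)\longrightarrow0 .
\end{equation}
\end{IEEEproof}

In \cite{PKP06}, a linear rate is anticipated for many kernels. It holds for all of them. This can also be deduced from the second or third route in Section I-A, but here it is already contained in (\ref{key}) and (\ref{error}). Write $e_t=\|u_t-u^\star\|^2$, and let $G_i=[K(x_j,x_k)]_{j,k\in\bar S_i}$ be agent $i$'s kernel matrix.

\begin{cor}\label{rate}
There is a finite $\kappa\ge0$, independent of $\by$, such that for all $T\ge1$,
\[
e_T\le\Big(\frac{\kappa}{1+\kappa}\Big)^{T}\|\by\|_2^2 .
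\]
If each example has at most $d$ holders, and for some $\gamma>0$ the eigenvalues of each $G_i$ are at least $\gamma\lambda_i$, then one may take $\kappa=d(d-1)/(2\gamma)$.
\end{cor}

\begin{IEEEproof}
By (\ref{error}), the choice $\kappa=\|B\|^2$ satisfies
\begin{equation}\label{bound}
e_t\le\kappa\|Du_t\|_2^2\qquad(t\ge1).
\end{equation}
Since $Pu_t=u^\star$, we have $e_t=\|u_t\|^2-\|u^\star\|^2$ for all $t\ge0$. Hence $e_0\le\|\by\|_2^2$, and (\ref{key}) and (\ref{bound}) give $e_t\le\kappa(e_{t-1}-e_t)$. The first claim follows.

For the second, it suffices to check (\ref{bound}) with the stated $\kappa$. Let $\bz$ be the labels in $u_t$, and let $r_i$ have entries $r_{ij}=z_j-f_{i,t}(x_j)$, $j\in\bar S_i$. The function $h_i=\sum_{j\in\bar S_i}(G_i^{-1}r_i)_jK(\cdot,x_j)$ takes the value $r_{ij}$ at $x_j$, so adding $h_i$ to $f_{i,t}$ for every $i$ produces a point of $C$. As $u^\star$ is the point of $C$ nearest to $u_t$,
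\[
e_t\le\sum_i\lambda_i\|h_i\|_K^2=\sum_i\lambda_i r_i^{\top}G_i^{-1}r_i\le\frac1\gamma\sum_i\|r_i\|_2^2 .
\]
If $q$ holders of $j$ act after agent $i$, then $r_{ij}$ is a sum of $q$ of the differences in the record of $j$. By the Cauchy--Schwarz inequality, $r_{ij}^2$ is at most $q$ times the sum of the squared differences in that record. Summing over the holders, and then over $j$, gives $\sum_i\|r_i\|_2^2\le\frac12d(d-1)\|Du_t\|_2^2$.
\end{IEEEproof}

The explicit rate involves only the local quantities $d$ and $\gamma$, and not the size of the network. Some dependence on $\gamma$ is unavoidable.

\begin{example}
Let two agents hold a single example, with $y_1\ne0$, $\lambda_1=\lambda_2=1$ and $K(x_1,x_1)=\gamma>0$. By (\ref{normal}) with $g=K(\cdot,x_1)$, a turn moves the agent's prediction from $a$ to $(a+\gamma z_1)/(1+\gamma)$. The first turn makes the two predictions differ. At each later turn $z_1$ is the other agent's prediction, so the difference is divided by $1+\gamma$. By (\ref{error}), $e_{t+1}=(1+\gamma)^{-4}e_t>0$ for $t\ge1$. Corollary \ref{rate} gives the factor $(1+\gamma)^{-1}$, which is correct here up to a constant in the exponent.
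\end{example}

The form of the limit can be read from (\ref{normal}) as well. For a set $A$ of indices, put $V(A)=\mathrm{span}\{K(\cdot,x_j):j\in A\}$.

\begin{thm}[{\cite[Theorem 4]{PKP06}}]\label{rep}
For every agent $i$, $f_{\lambda_i}\in V(\bar S_i)$.
\end{thm}

\begin{IEEEproof}
By the reproducing property, (\ref{normal}) says that $\lambda_i(f_i'-f_i)=\sum_{j\in\bar S_i}(z_j-z_j')K(\cdot,x_j)$. Starting from zero, $f_{i,t}$ therefore stays in the finite-dimensional space $V(\bar S_i)$, and so does its limit.
\end{IEEEproof}

\subsection{Connected Ensembles}
The following condition from \cite{PKP06} ensures that nothing is lost in passing from (\ref{central}) to (\ref{relaxed}).

\begin{defn}
Join agents $i$ and $k$ by an edge when $V(\bar S_i)=V(\bar S_k)=V(\bar S_i\cap\bar S_k)$. The ensemble is \emph{connected} for $K$ if the resulting graph is connected.
\end{defn}

\begin{thm}[{\cite[Theorem 5]{PKP06}}]\label{conn}
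Suppose that the ensemble is connected for $K$ and that every example has a holder. Let $\lambda=\sum_i\lambda_i$. Then $f_{i,T}\to f_\lambda$ in $\HK$ for every $i$.
\end{thm}

\begin{IEEEproof}
We fill in the argument indicated in \cite{PKP06}. If $i$ and $k$ are joined, then $f_{\lambda_i}-f_{\lambda_k}$ lies in $V(\bar S_i\cap\bar S_k)$ by Theorem \ref{rep}. It is also orthogonal to that space, because it vanishes at the shared inputs. So it is zero, and by connectedness all the $f_{\lambda_i}$ equal one function $f^\star$. Every example has a holder, so $z_j^\star=f^\star(x_j)$ for all $j$.

Each $f\in\HK$ gives a feasible state $((f(x_j))_{j=1}^n,f,\ldots,f)$ whose cost in (\ref{relaxed}) is the cost of $f$ in (\ref{central}). The state given by $f^\star$ is the minimizer $u^\star$, so $f^\star=f_\lambda$. Theorem \ref{main} completes the proof.
\end{IEEEproof}

The assumption that every example has a holder is tacit in \cite{PKP06}, and Theorem \ref{conn} needs it. For instance, with $m=1$, $\bar S_1=\{1\}$, $K\equiv1$ and $\by=(0,1)$, the agent's estimate stays at $0$, whereas $f_\lambda\equiv1/(2+\lambda)$. Theorem \ref{main} needs no such assumption.

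\section{Discussion}
The agents need not act in the same order in every cycle. If each acts once per cycle, list the holders in each record in the order used in that cycle. Then (\ref{key}) and the identity in (\ref{error}) hold with one of finitely many pairs $(D,B)$. Theorem \ref{main} and Corollary \ref{rate} follow with $\kappa$ the largest value of $\|B\|^2$, and the explicit constant is unchanged.

The proof also suggests a stopping rule. By (\ref{bound}), $e_t$ is at most $\kappa$ times the sum of the squared label changes in cycle $t$. Each agent's share of that sum is the training error in (\ref{update}), which it can compute locally.

The brevity of the argument comes from two features of the model. There are finitely many examples, which makes $B$ continuous, and an agent's function changes only on its own turn, which makes a record the history of a label. The argument is accordingly not a proof of Halperin's theorem for arbitrary closed subspaces. It shows that collaborative training can be analyzed completely without that theorem.

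\end{document}
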